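\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,fullpage,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1}\ \ }{\hspace*{0pt}\hfill$\blacksquare$\medskip}

\begin{document}

\title{The Query Cost of Selecting Among Known Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hypothesis selection, one receives samples from an unknown distribution on $n$ elements and must pick one of $k$ known distributions whose total variation distance from it is at most $C\cdot\opt+\eps$. For $C\ge3$, $O(\eps^{-2}\log k)$ samples suffice. We study the problem in the model of Onak's identity tester (2009), where known distributions can be queried pointwise but cannot be sampled. For every constant $C>3$, all sufficiently small $\eps$, and $k/\eps\le n^{1/2-\Omega(1)}$, we prove that the optimal running time is
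$\Theta\bigl(\eps^{-1}\sqrt{n\log k/\log n}\bigr)$.
The lower bound holds for every constant $C$. It also applies to the tolerant version of the comparison of bucket probabilities on which Onak's tester is built.
\end{abstract}

Let $p_1,\ldots,p_k$ and $q$ be distributions on $[n]=\{1,\ldots,n\}$, where $k\ge2$. We write $d(p,q)=\frac12\|p-q\|_1$ and $\opt=\min_j d(q,p_j)$, and we fix an index $\star$ that attains the minimum. Access to the distributions is as in Onak~\cite{Onak}.\footnote{All costs are worst-case. In the upper bound, arithmetic on reals, exponentials, and uniform random choices take constant time. The lower bound counts only samples and queries.}
\begin{itemize}
\item Each $p_j$ is \emph{known}: a \emph{query} $(j,x)$ returns $p_j(x)$ at unit cost.
\item The distribution $q$ is \emph{unknown}: independent \emph{samples} from it are available at unit cost.
\end{itemize}
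A \emph{$(C,\eps)$-selector} is an algorithm that, with probability at least $2/3$, outputs an index $j$ with
$$d(q,p_j)\le C\cdot\opt+\eps.$$

The identity tester of Batu {\it et al.}~\cite{BFFKRW} spends linear time adding up the known probabilities over certain sets. Onak~\cite{Onak} replaced this step by a routine that runs in time $\tilde O(\sqrt n\cdot\poly(1/\eps))$. Identity testing needs $\Omega(\sqrt n)$ samples in any case, so it does not reveal whether the cost of such a routine is necessary.

Selection separates the two costs. It requires sums of the same kind, but $O(\eps^{-2}\log k)$ samples suffice for $C=3$~\cite{Yat,DL}. No smaller factor is possible with a number of samples independent of $n$~\cite{BKM,AACS}. Factor~3 can be reached in time nearly linear in $k$ and independent of $n$~\cite{ABS,AACS,Zou}, provided that one can also sample from the $p_j$ or is given the relevant sums. With queries alone, building the samplers takes $O(kn)$ time. For this model and $C\ge3$, we are not aware of an earlier selector that is sublinear in $n$, or of a lower bound that grows with $n$. (For Hellinger distance, querying the sampled points is enough~\cite{Sur}.) We prove both.

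\begin{theorem}\label{thm:lower}
For every $C\ge1$ there is $c>0$ with the following property. Let $k,s\ge2$, $0<\eps\le c$, and $s\ln s+\eps^{-2}\ln k\le cn$. If a $(C,\eps)$-selector uses at most $s$ samples and $t$ queries, then
$$t\ \ge\ \frac{c\,n\ln k}{\eps^2s\ln s+\ln k}.$$
\end{theorem}

\begin{theorem}\label{thm:upper}
Fix $C>3$ and $\theta\in(0,1)$. Let $n$ be sufficiently large, $2\le k\le n$, $0<\eps<1$, and $n^\theta/\eps^2\le s\le n$. There is a $(C,\eps)$-selector that uses at most $3s$ samples, $O(t)$ queries, and $O(s+t)$ time, where
$$t=\frac{n\ln k}{\eps^2s\ln n}+\frac{k\,n^\theta}{\eps^2}.$$
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $C>3$ and $\alpha\in(0,1/2)$. Let $n$ be sufficiently large, and let $\eps\le c$, with $c$ as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item If $n^\alpha/\eps^2\le s\le n^{1-\alpha}/k$, the optimal number of queries of a $(C,\eps)$-selector with $s$ samples is $\Theta\bigl(\frac{n\log k}{\eps^2s\log n}\bigr)$.
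\item If $k/\eps\le n^{1/2-\alpha}$, the optimal running time of a $(C,\eps)$-selector is
$$\Theta\left(\frac1\eps\sqrt{\frac{n\log k}{\log n}}\right).$$
\end{enumerate}
The implied constants depend only on $C$ and $\alpha$.
\end{corollary}

For two known distributions and a small fixed $\eps$, the sample complexity is therefore constant, while the running time is $\Theta(\sqrt{n/\log n})$. A selector that keeps the number of samples constant needs $\Omega(n)$ queries. So, unlike in identity testing, the linear term cannot be removed for free.

For fixed $\eps$, Corollary~\ref{cor:main} also holds for $C=3$, because a $(3+\eps/2,\eps/2)$-selector is a $(3,\eps)$-selector. We do not determine the dependence on $\eps$ at $C=3$. The exponent $1/2$ in the restriction on $k$ cannot be increased, since finding the only point mass among $p_1,\ldots,p_k$ that equals $q$ takes $\Omega(k)$ queries.

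The factor $\log n$ comes from methods for estimating the unseen part of a distribution: moment matching in the lower bound, and signed linear estimators in the upper bound~\cite{VV,WY,OSW}. Estimating a sum from weighted and uniform samples is a related problem, with complexity $\Theta(n^{1/3})$ at fixed accuracy~\cite{MPX,BT}. There the samples are exactly proportional to the weights, whereas our $q$ is only close to $p_\star$.

\section{The Standard Selector}

Let $S_{ij}=\{x:p_i(x)>p_j(x)\}$, and write $f(S)=\sum_{x\in S}f(x)$ and $a_+=\max(a,0)$. The minimum distance method~\cite{Yat,DL} looks for an index $j$ such that $q(S_{ij})-p_j(S_{ij})$ is small for all $i$. Its dependence on $n$ comes entirely from the sums $p_j(S_{ij})$.

Onak's routine~\cite{Onak} estimates the sums of a known distribution $p$ over \emph{buckets}. One bucket holds the elements of probability at most $\eps/2n$. The others correspond to consecutive intervals of probabilities, with endpoints in ratio $1+\eps'$ for some $\eps'\le\eps$. The routine finds light elements by uniform sampling and heavy elements among the samples from $q$. It may miss heavy elements, but an underestimate is good enough if it is accurate when $p=q$.

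The same principle applies to selection. The search in the next lemma follows the quantile method of Aamand {\it et al.}~\cite{AACS}; see also~\cite{ABS}. We include a proof because we need it for underestimates.

\begin{lemma}\label{lem:search}
Let $0\le f_j\le p_j$ pointwise for every $j$. Suppose that numbers $u(i,j)$ satisfy
\begin{equation}\label{eq:accurate}
\bigl|u(i,j)-\bigl(q(S_{ij})-f_j(S_{ij})\bigr)\bigr|\le\eps/4\qquad\text{for all }i,j\in[k].
\end{equation}
With $O(k\log^2k)$ evaluations of $u$ and other operations, one can find an index $j$ that with probability at least $0.84$ satisfies
$$d(q,p_j)\le2\,\opt+\sum_x\bigl(q(x)-f_\star(x)\bigr)_++\eps/2.$$
\end{lemma}

\begin{proof}
Start with $J=[k]$. In each round, draw $O(\log k)$ indices uniformly from $J$. For each $i\in[k]$, let $\lambda_i$ be the largest number such that at least a tenth of the drawn indices $j$ have $u(i,j)\ge\lambda_i$. Let $\lambda=\lambda_{i'}$ be the largest of these numbers. Record $(J,\lambda)$, and delete from $J$ every $j$ with $u(i',j)\ge\lambda$. Stop when $J$ is empty or after $\lfloor20\ln k\rfloor+1$ rounds. Output a uniform element of the recorded set with the smallest $\lambda$.

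By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, the following holds with probability at least $0.99$. In every round, for every $i$ and every half-line, the fraction of drawn indices $j$ with $u(i,j)$ in the half-line is within $1/20$ of the corresponding fraction of $J$. Then in each round, at most $3/20$ of the indices $j\in J$ have $u(\star,j)>\lambda$, and at least $1/20$ of $J$ is deleted. In particular, $\star$ is deleted in some round, and in that round $\lambda\le\max_iu(i,\star)$. So with probability at least $0.84$ the output satisfies
$$u(\star,j)\le\max_iu(i,\star)\le\sum_x\bigl(q(x)-f_\star(x)\bigr)_++\eps/4.$$
Finally, with $S=S_{\star j}$, the triangle inequality gives
$d(q,p_j)\le\opt+p_\star(S)-p_j(S)\le2\,\opt+q(S)-f_j(S)\le2\,\opt+u(\star,j)+\eps/4$.
\end{proof}

\section{Our Lower Bound}

We hide about $m$ \emph{active} elements in the domain. Each of them has a label $z\in\{\pm1\}^k$, and its probability under $p_j$ is about $(1+\delta z_j)/m$. The distribution $q$ is close to $p_i$ for a secret index $i$. Three properties make $i$ hard to find.
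\begin{itemize}
\item Active elements with $z_i=+1$ are slightly rarer than those with $z_i=-1$. This exactly offsets their larger probability, so the label of a sample from $q$ is uniform.
\item Repeated samples would still reveal $i$. A small perturbation of $q$ removes this information until the number of samples is of order $m/\log m$.
\item A query outside the sample finds an active element with probability $O(m/n)$, and the label found carries $O(\delta^2)$ information about $i$.
\end{itemize}

Set
$$\eta=\frac1{1000C},\quad\delta=10\eps,\quad\gamma=\eta\delta,\quad D=\lceil\ln(2000s)\rceil,\quad M=\frac{5D^2}\eta,\quad m=A\left(s\ln s+\frac{\ln k}{\eps^2}\right),$$
where $A$ is a sufficiently large constant that depends only on $C$. Let $n_0=\lfloor n/2\rfloor$. We take the constant $c$ of Theorem~\ref{thm:lower} so small that $\delta\le\eta$ and $2m\le n_0$. In particular, $\delta^2\le\gamma$. The first lemma provides the perturbation.

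\begin{lemma}\label{lem:moments}
There are nonnegative measures $\omega_{+1},\omega_{-1}$ on $I=[1/2,M]$, of combined mass at most $\gamma$, with the following property. If $\nu_b$ is $\omega_b$ plus a unit atom at $1+b\delta$, then $\nu_{+1}$ and $\nu_{-1}$ have equal moments of orders $0,1,\ldots,D$.
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree at most $D$, the Markov brothers' inequality gives
$\max_I|P'|\le\frac{2D^2}{M-1/2}\max_I|P|\le\frac\eta2\max_I|P|$.
So the functional $P\mapsto P(1+\delta)-P(1-\delta)$ has norm at most $\gamma$ on these polynomials. By the Hahn--Banach and Riesz theorems, it is integration against a signed measure on $I$ of total variation at most $\gamma$. Let $\omega_{-1}$ be the positive part of this measure and $\omega_{+1}$ its negative part.
\end{proof}

We now define a random instance with secret index $i$. Each $x\in[n_0]$ is treated independently. It is active, with \emph{sign} $b\in\{\pm1\}$ and \emph{level} $y_x\in dy$, with probability
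$$\frac m{n_0}\cdot\frac{\nu_b(dy)}{2y}.$$
These probabilities add up to at most $\frac m{n_0}\bigl(\frac1{1-\delta^2}+\gamma\bigr)\le\frac{2m}{n_0}\le1$. All remaining elements of $[n]$ are inactive and have level~0. An active element is \emph{regular} if its level comes from the unit atom, and \emph{exceptional} if it comes from $\omega_b$. In its label $z_x\in\{\pm1\}^k$, the coordinate $z_{x,i}$ is its sign, and the other coordinates are independent and uniform.

Let $m'=(1+51\gamma)m$. For active $x$, put
$$p_j(x)=\frac{1+\delta z_{x,j}}{m'},\qquad q(x)=\frac{y_x}{\sum_{x'}y_{x'}}.$$
Choose one element $x_0$ uniformly from $[n]\setminus[n_0]$, and give it the remaining mass of every $p_j$. All other probabilities are zero. We call the instance \emph{good} if:
\begin{itemize}
\item[(a)] for every $j$, the sum of $1+\delta z_{x,j}$ over active $x$ is at most $m'$;
\item[(b)] the levels of regular elements add up to between $(1-\gamma)m$ and $(1+\gamma)m$;
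\item[(c)] for every $j\ne i$, at least $m/5$ regular elements have $z_{x,i}=+1$ and $z_{x,j}=-1$;
\item[(d)] the levels of exceptional elements add up to at most $50\gamma m$.
\end{itemize}
By (a) and (b), a good instance consists of probability distributions. Let $L_j$ be the set of active elements with $z_{x,j}=-1$.

\begin{lemma}\label{lem:good}
The instance is good with probability at least $0.98$. In a good instance, $d(q,p_i)\le\eps/C$, and $q(L_j)-p_j(L_j)>2\eps$ for every $j\ne i$.
\end{lemma}

\begin{proof}
The sums in (a) have mean at most $m/(1-\delta^2)+2\gamma m\le(1+4\gamma)m$. The sum in (b) has mean $m$, and the counts in (c) have mean $m/(4+4\delta)$. Each of these $2k$ quantities is a sum of independent terms in $[0,2]$. By the Chernoff bound, it differs from its mean by more than $\gamma m$ with probability at most $2e^{-\Omega(\gamma^2m)}$. For large $A$, these probabilities add up to at most $0.01$. The sum in (d) has mean at most $\gamma m/2$, so (d) fails with probability at most $0.01$.

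In a good instance the levels add up to at most $m'$. Hence $q(x)\ge y_x/m'=p_i(x)$ for regular $x$, and
$$d(q,p_i)=1-\sum_x\min(q(x),p_i(x))\le1-\frac{1-\gamma}{1+51\gamma}\le52\gamma\le\frac\eps C.$$
Now let $j\ne i$. The difference $q(x)-p_j(x)$ is nonnegative on regular elements of $L_j$, and at least $2\delta/m'$ on those counted in (c). It is at least $-1/m'$ on exceptional elements of $L_j$, and by (d) there are at most $100\gamma m$ of those. So $q(L_j)-p_j(L_j)\ge(2\delta/5-100\gamma)m/m'\ge3\eps m/m'>2\eps$.
\end{proof}

\begin{lemma}\label{lem:find}
Suppose that an algorithm uses at most $s$ samples and $t\le n/200$ queries, and that on every good instance it outputs the secret index with probability at least $2/3$. Then $t\ge n_0\ln k/(1280\,m\delta^2)$.
\end{lemma}

\begin{proof}
Draw an instance with secret index $i$. Let $\lambda=20s/m$, and draw independent counts $N_x\sim\Poi(\lambda y_x)$. The \emph{record} of $x\in[n_0]$ is $(N_x,z_x)$ if $x$ is active, and blank otherwise. The records are independent and identically distributed.

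\emph{Simulation.} We run the algorithm using only the records. Its samples are the first $s$ entries of a random ordering of the multiset with $N_x$ copies of each $x$. Queries in $[n_0]$ are answered from the records, and other queries are answered with~0. We stop with an arbitrary output if there are fewer than $s$ entries or if the algorithm exceeds its budget.

For a good instance, the size of the multiset is Poisson with mean at least $19s$, so it is less than $s$ with probability at most $e^{-19s/8}<0.01$. Conditioned on a size of at least $s$, the samples are independent draws from $q$. The simulated run is independent of $x_0$, so it queries $x_0$ with probability at most $2t/n\le0.01$. If it does not, all its queries are answered correctly. Thus the simulation outputs $i$ with probability at least $2/3-0.04$.

\emph{The sampled elements.} A record equals $(\ell,z)$ with probability $\frac m{n_0}2^{1-k}\pi_\ell(z_i)$, where
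$$\pi_\ell(b)=\int e^{-\lambda y}\frac{(\lambda y)^\ell}{\ell!}\,\frac{\nu_b(dy)}{2y}.$$
For $\ell\ge1$, expanding the exponential gives
$$\pi_\ell(b)=\frac\lambda{2\ell}\sum_{a\ge0}\frac{(-1)^a\lambda^{a+\ell-1}}{a!\,(\ell-1)!}\int y^{a+\ell-1}\,\nu_b(dy).$$
The moments of order $g=a+\ell-1$ of $\nu_{+1}$ and $\nu_{-1}$ agree for $g\le D$, and otherwise differ by at most $2M^g$. Since $D=O(\ln s)$, we have $2\lambda M\le D/e^2$ for large $A$. Therefore
$$\sum_{\ell\ge1}|\pi_\ell(+1)-\pi_\ell(-1)|\le\lambda\sum_{g>D}\frac{(2\lambda M)^g}{g!}\le\lambda\sum_{g>D}e^{-g}\le\lambda e^{-D}.$$
Let $\mathcal P_i$ be the product law of the records obtained when, for every $\ell\ge1$, both $\pi_\ell(+1)$ and $\pi_\ell(-1)$ are replaced by their average. This changes the joint law by at most $m\lambda e^{-D}\le0.01$ in total variation. So under $\mathcal P_i$ the simulation outputs $i$ with probability at least $0.6$. Let $\mathcal P_0$ be the law obtained by averaging for $\ell=0$ as well. It does not depend on $i$.

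\emph{The other elements.} Reveal the positions and contents of all records with $N_x\ge1$. They have the same law under $\mathcal P_i$ and $\mathcal P_0$. Given them, the remaining records are independent, and each is non-blank with the same probability $\rho\le2m/n_0$ under both laws. Under $\mathcal P_0$ its label is then uniform. The only difference under $\mathcal P_i$ is that coordinate $i$ has mean
$$\beta=\frac{\pi_0(+1)-\pi_0(-1)}{\pi_0(+1)+\pi_0(-1)}.$$
Let $\phi(y)=e^{-\lambda y}/(2y)$, so that $0\le\pi_0(b)-\phi(1+b\delta)\le\gamma$. As $|\phi'(y)|\le1/(2y^2)$, the numerator has absolute value at most $2\delta$. As $\phi$ is convex and $\lambda\le1/2$, the denominator is at least $2\phi(1)\ge1/2$. Hence $|\beta|\le4\delta$.

Each query reveals at most one more record, whose two conditional laws have Kullback--Leibler divergence at most $\rho\beta^2$. By the chain rule, the divergence of the run under $\mathcal P_i$ from the run under $\mathcal P_0$ is at most $32\,tm\delta^2/n_0$.

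Choose an index $i$ that is output with probability at most $1/k$ under $\mathcal P_0$. By data processing, the same divergence is at least
$$0.6\ln(0.6k)+0.4\ln\frac{0.4}{1-1/k}\ \ge\ \frac{\ln k}{40}.$$
(The left side exceeds $0.02$ for $k=2$, exceeds $0.14$ for $k=3$, and is at least $0.6\ln k-\ln2$ in general.) Comparing the two bounds proves the lemma.
\end{proof}

By Lemma~\ref{lem:good}, the secret index is the only correct answer of a $(C,\eps)$-selector on a good instance. So either $t>n/200$ or Lemma~\ref{lem:find} applies. In both cases Theorem~\ref{thm:lower} follows for small enough $c$.

The same instances limit Onak's routine itself, once it has to tolerate a small discrepancy between $p$ and $q$. The next statement does not cover the exact case $p=q$.

\begin{corollary}
Fix $C\ge3$ and $\alpha\in(0,1/2)$, and let $n^{\alpha-1/2}\le\eps\le c$. Let $P$ and $Q$ be the vectors of probabilities that a known $p$ and an unknown $q$ assign to the buckets of $p$. Telling $d(p,q)\le\eps/C$ from $\|P-Q\|_1\ge\eps$ with probability $2/3$ takes $\Omega(\eps^{-1}\sqrt{n/\log n})$ samples and queries in total.
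\end{corollary}

\begin{proof}
Take a good instance with $k=2$, and let $p=p_1$. If $i=1$, then $d(p,q)\le\eps/C$. Let $i=2$. On $L_1$, the distribution $p$ has the constant value $(1-\delta)/m'>\eps/2n$. On the other active elements it is larger by a factor of more than $1+\eps$. So one bucket is $L_1$ or $L_1\cup\{x_0\}$, and in the second case $p(x_0)\le1/m\le\eps$. Lemma~\ref{lem:good} gives $\|P-Q\|_1\ge\eps$. The test therefore finds $i$. Apply Lemma~\ref{lem:find} with $s=\lfloor\eps^{-1}\sqrt{n/\ln n}\rfloor$.
\end{proof}

\section{A Matching Selector}

By Lemma~\ref{lem:search}, it suffices to estimate sums of functions $f_j\le p_j$ such that $f_\star$ covers almost as much of $q$ as $p_\star$ does. Running Onak's routine for each $p_j$ would cost too much, and we change it in two ways.
\begin{itemize}
\item Uniform sampling is done only once. It uses the sum $h$ of a constant number of known distributions, chosen so that $h\ge p_\star$ on nearly all of the mass that $p_\star$ shares with $q$.
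\item With signed weights, $s$ samples account for elements of probability as low as $\Theta(1/(s\log n))$. The bias of the weight of $x$ vanishes when $q(x)=p_j(x)$. The total loss is then a small multiple of $\opt$, however small $\eps$ is.
\end{itemize}
Fix an integer $R\ge3+\max\{400,\,402/(C-3)\}$. Let $w(x)=\min(p_\star(x),q(x))$, so that $\sum_xw(x)=1-\opt$.

The construction of $h$ combines two known ideas. The mixture $\bar p$ of largest expected log-likelihood satisfies $\E_q[p_j/\bar p]\le1$ for all $j$~\cite{Li}, and a symmetric game yields a random committee that no single outsider beats~\cite{CJMW}.

\begin{lemma}\label{lem:cover}
With $O(\eps^{-2}\log k)$ samples and $O(k\eps^{-2}\log k)$ time, one can find indices $j_1,\ldots,j_R$ such that $h=p_{j_1}+\cdots+p_{j_R}$ satisfies
$$\E\sum_{x:\,p_\star(x)>h(x)}w(x)\ \le\ \frac{4\,\opt+2\eps}{R-3}.$$
\end{lemma}

\begin{proof}
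We use exponential weights~\cite[Theorem~2.2]{CL}. For any gain vectors $g_1,\ldots,g_T\in[0,R+1]^k$, this method chooses distributions $\mu_r$ on $[k]$, each depending only on the earlier gains, such that
$$\frac1T\sum_{r=1}^T\bigl(g_r(\star)-\langle\mu_r,g_r\rangle\bigr)\le(R+1)\sqrt{\frac{\ln k}{2T}}.$$
Choose $T=O(\eps^{-2}\log k)$ so that the right side is at most $\eps$. In round $r$, draw $R$ independent indices from $\mu_r$, and let $h_r$ be the sum of their distributions. Take a fresh sample $x$ from $q$, and set
$$g_r(j)=\frac{(R+1)\,p_j(x)}{p_j(x)+h_r(x)},$$
where $0/0=0$. Output the indices of a uniformly random round.

Given the past, an independent index $j\sim\mu_r$ and the $R$ drawn indices are exchangeable. Their $R+1$ shares of $p_j(x)+h_r(x)$ add up to at most~1, so $\E\langle\mu_r,g_r\rangle\le1$. Hence the function $Z=(R+1)p_\star/(p_\star+h)$ satisfies $\E\sum_xq(x)Z(x)\le1+\eps$.

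From now on, sum only over the support of $w$, where $Z>0$. Since $w\le p_\star$, we have $\sum w/Z\le\sum(p_\star+h)/(R+1)\le1$. Since also $w\le q$,
$$\E\sum w\,(Z+1/Z-2)\le(1+\eps)+1-2(1-\opt)=2\,\opt+\eps.$$
The factor $Z+1/Z-2$ is nonnegative, and it exceeds $(R-3)/2$ wherever $p_\star>h$.
\end{proof}

The signed weights come from the function
$$\kappa(v)=\frac{\sin^2(\pi R\sqrt v)}{\pi^2R^2v}=\sum_{\ell\ge0}\kappa_\ell v^\ell,\qquad\kappa_\ell=\frac{2(-4\pi^2R^2)^\ell}{(2\ell+2)!}.$$
For $v\ge0$ we have $0\le\kappa(v)\le1$. Because $R$ is an integer and $\sin^2a\le|a|$,
\begin{equation}\label{eq:kernel}
v\,\kappa(v)=\frac{\sin^2(\pi R(\sqrt v-1))}{\pi^2R^2}\le\frac{|v-1|}{\pi R}.
\end{equation}
Let $a_0=16\pi^2R^2/(\theta\ln n)$ and $a_1=16R\ln n$. For real $a\ge0$ and integer $\ell\ge0$, define
$$F(a,\ell)=\begin{cases}
0&\text{if }a\le a_0,\\
a\,(1-\ell!\,\kappa_\ell\,a^{-\ell})&\text{if }a_0<a\le a_1,\\
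a\cdot\mathbf 1[\ell\ge a/(2R)]&\text{if }a>a_1.
\end{cases}$$
We call $x$ \emph{light}, \emph{medium}, or \emph{heavy} for $j$ according to which of these three ranges contains $a=sp_j(x)$. In the medium range,
$$|\ell!\,\kappa_\ell\,a^{-\ell}|\le\frac{(4\pi^2R^2/a_0)^\ell}{\ell!}\le n^{\theta/4},$$
so $|F(a,\ell)|\le B$ there, where $B=2a_1n^{\theta/4}$. In all three ranges, $F(a,0)=0$ and $|F(a,\ell)|\le B\ell$.

The selector is Algorithm~\ref{alg:select}. Its parameters are
$$\tau=a_0/s,\qquad t_0=\lceil Kn\tau\eps^{-2}\ln k\rceil,\qquad\sigma=\lceil n^{3\theta/4}\eps^{-2}\rceil,$$
where $K$ is a sufficiently large constant. It builds three lists $U,V,W$ and uses the estimates
\begin{equation}\label{eq:u}
u(i,j)=\frac{|W\cap S_{ij}|}\sigma
-\frac{n\tau}{t_0}\sum_{\substack{x\in U\cap S_{ij}\\p_j(x)\le\tau}}\frac{\min(p_j(x),h(x))}{\min(\tau,h(x))}
-\frac N{s\sigma}\sum_{x\in V\cap S_{ij}}\frac{F(sp_j(x),N_x)}{N_x},
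\end{equation}
in which elements of the lists are counted with multiplicity.

\begin{algorithm}[t]
\caption{A selector that only queries the known distributions}\label{alg:select}
Find $h$ as in Lemma~\ref{lem:cover}\;
Draw $t_0$ uniform elements $x\in[n]$, and add each to $U$ with probability $\min(\tau,h(x))/\tau$\;
Draw $N\sim\Poi(s)$, and give up if $N\notin[1,2s]$ or $|U|>\sigma$\;
Take $N$ samples from $q$, and let $N_x$ be the number of them equal to $x$\;
Let $V$ consist of $\sigma$ of these $N$ samples, chosen uniformly with replacement\;
Let $W$ consist of $\sigma$ fresh samples from $q$\;
Run the search of Lemma~\ref{lem:search}, evaluating (\ref{eq:u}) on demand\;
\end{algorithm}

In the analysis, we draw the counts $N_x$ even if the algorithm gives up. They are then independent, with $N_x\sim\Poi(sq(x))$. Define
$$f_j(x)=\begin{cases}
\min(p_j(x),h(x))&\text{if $x$ is light for $j$},\\
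p_j(x)\bigl(1-e^{-sq(x)}\kappa(q(x)/p_j(x))\bigr)&\text{if $x$ is medium for $j$},\\
p_j(x)\cdot\mathbf 1[N_x\ge sp_j(x)/(2R)]&\text{if $x$ is heavy for $j$}.
\end{cases}$$
Then $0\le f_j\le p_j$. The quantity $F(sp_j(x),N_x)/s$ equals $f_j(x)$ if $x$ is heavy. If $x$ is medium, its expectation is $f_j(x)$, by the power series of $\kappa$.

\begin{lemma}\label{lem:loss}
With probability at least $0.98$, $\ \sum_x(q(x)-f_\star(x))_+\le(C-2)\,\opt+\eps/2$.
\end{lemma}

\begin{proof}
The sum equals $\opt+\sum_x\Delta(x)$, where $\Delta(x)=w(x)-\min(q(x),f_\star(x))$. Write $p=p_\star$.

If $x$ is light, then $\Delta(x)\le w(x)$, and $\Delta(x)=0$ unless $p(x)>h(x)$. By Lemma~\ref{lem:cover} and Markov's inequality, light elements contribute at most $(400\,\opt+200\eps)/(R-3)$ with probability at least $0.99$.

If $x$ is medium, then (\ref{eq:kernel}) gives
$\Delta(x)\le q(x)\,\kappa(q(x)/p(x))\le|q(x)-p(x)|/(\pi R)$.

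If $x$ is heavy and $q(x)<p(x)/R$, then $\Delta(x)\le q(x)\le|q(x)-p(x)|/(R-1)$. If $x$ is heavy and $q(x)\ge p(x)/R$, then $sq(x)\ge16\ln n$. In this case $N_x\ge sq(x)/2$, and hence $\Delta(x)=0$, except with probability $e^{-sq(x)/8}\le n^{-2}$.

Since $\|q-p\|_1=2\,\opt$, with probability at least $0.99-1/n$ we have
$\sum_x\Delta(x)\le(402\,\opt+200\eps)/(R-3)\le(C-3)\,\opt+\eps/2$.
\end{proof}

\begin{lemma}\label{lem:estimate}
With probability at least $0.98$, Algorithm~\ref{alg:select} does not give up and (\ref{eq:accurate}) holds.
\end{lemma}

\begin{proof}
We have $\E|U|\le\min\{t_0,\,t_0R/(n\tau)\}=O(\eps^{-2}\log k)=o(\sigma)$ and $s\ge n^\theta$. So the algorithm gives up with probability $o(1)$. Fix $i$ and $j$. We split the error of $u(i,j)$ into four parts, and bound the probability that each exceeds $\eps/16$.

The first term of (\ref{eq:u}) estimates $q(S_{ij})$. By Hoeffding's inequality, it fails with probability at most $2e^{-\Omega(\eps^2\sigma)}$.

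Given $h$, the second term is a sum of $t_0$ independent variables in $[0,\eps^2/(K\ln k)]$. Its mean is the sum of $f_j$ over the light elements of $S_{ij}$, which is at most~1. By Bernstein's inequality, it fails with probability at most $2e^{-\Omega(K\ln k)}\le0.01/k^2$.

Next, let $H=\frac1s\sum_{x\in S_{ij}}F(sp_j(x),N_x)$, and compare it with the sum of $f_j$ over the medium and heavy elements of $S_{ij}$. The heavy terms agree exactly. There are at most $s/a_0$ medium terms. They are independent, have the correct means, and lie in $[-B/s,B/s]$. By Hoeffding's inequality, the failure probability is at most $2e^{-\Omega(\eps^2sa_0/B^2)}$.

Finally, given counts with $1\le N\le2s$, the third term of (\ref{eq:u}) is an average of $\sigma$ independent variables in $[-2B,2B]$ with mean $H$. It fails with probability at most $2e^{-\Omega(\eps^2\sigma/B^2)}$.

Now $B^2=O(n^{\theta/2}\log^2n)$, $\eps^2\sigma\ge n^{3\theta/4}$, and $\eps^2s\ge n^\theta$. So the first, third, and fourth probabilities are $e^{-n^{\Omega(1)}}$. A union bound over the $k^2\le n^2$ pairs completes the proof.
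\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:search}, \ref{lem:loss}, and~\ref{lem:estimate}, the output satisfies $d(q,p_j)\le C\cdot\opt+\eps$ with probability at least $0.8$. The number of samples is at most $2s+\sigma+O(\eps^{-2}\log k)\le3s$.

Step~1 takes $O(k\eps^{-2}\log k)$ time. Step~2 takes $O(t_0)=O\bigl(1+\frac{n\log k}{\eps^2s\log n}\bigr)$ time, since a value of $h$ costs $R$ queries. Steps~3--6 make no queries, and take $O(s)$ time if we count the samples by radix sort in base $\lceil n^\theta\rceil$. The numbers $\ell!\,\kappa_\ell$ for $\ell\le2s$ can also be tabulated in $O(s)$ time. One evaluation of (\ref{eq:u}) then takes $O(\sigma\log n)$ time, using repeated squaring. So Step~7 takes $O(k\sigma\log^3n)=O(kn^\theta/\eps^2)$ time.
\end{proof}

It remains to derive Corollary~\ref{cor:main}. In its first part, the conditions of Theorem~\ref{thm:lower} hold for large $n$, and the denominator in that theorem is $O(\eps^2s\log n)$. For the upper bound, use Theorem~\ref{thm:upper} with $s/3$ in place of $s$ and $\theta=\alpha/2$. The term $kn^\theta/\eps^2$ is of lower order because $ks\le n^{1-\alpha}$.

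For the second part, let $s=\lfloor\eps^{-1}\sqrt{n\ln k/\ln n}\rfloor$. This value lies in the range of the first part, with $\alpha/2$ in place of $\alpha$, and the corresponding number of queries is $\Theta(s)$. So every selector uses more than $s$ samples or $\Omega(s)$ queries, and Theorem~\ref{thm:upper} gives a selector that runs in time $O(s)$.

\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
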